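# Exact Recovery of Convex Clusters Without a Margin: Cliques Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact cluster recovery with oracle queries when the only assumption is that the $k$ clusters are convex. In a complete graph every set is geodesically convex, so convexity cannot always help. Earlier guarantees therefore add a margin, a bound on some dimension, or an excluded minor. We prove that the complete graph is essentially the only bad example. Call a family of disjoint nonempty sets a *convex clique* if all their unions are convex, and let $\kappa$ be the largest order of a convex clique. We show that in every finite metric space, and more generally in every convexity space on $n$ points, any clustering into $k$ convex sets can be recovered deterministically with $\kappa^{O(1)}(\log n)^{O(k)}$ seed queries. Conversely, $\Omega(\kappa)$ queries are needed on some convex subspace. For unweighted graphs, $\kappa$ equals the clique number. The proof also lists all convex $k$-partitions, in quasi-polynomial time when $k$ is fixed and $\kappa$ is polylogarithmic.

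## 1 Introduction

In semi-supervised active clustering (Ashtiani et al., 2016), an algorithm receives $n$ points and must reconstruct a hidden partition into $k$ clusters by querying an oracle. The basic question is which geometric assumptions reduce the number of queries from linear to logarithmic or polylogarithmic in $n$. In Euclidean space, convexity with a margin is such an assumption (Ashtiani et al., 2016; Bressan et al., 2020).

Bressan, Cesa-Bianchi, Lattanzi and Paudice (2021) carried this question over to finite metric spaces. There the natural notion is geodesic convexity: a set is convex if it contains all shortest paths between its points. They observed that this notion alone can be useless. For $n$ points on a circle with the Euclidean distance, every subset is geodesically convex, and recovery takes $\Omega(n)$ queries. They therefore thresholded the metric and imposed two margins, a metric margin $\beta$ and a geodesic margin $\gamma$. Their algorithm makes $O(k^2\log n+k^2(6/\beta\gamma)^{\mathrm{dens}(X)})$ same-cluster queries, where $\mathrm{dens}(X)$ is the density dimension. For harder variants they also used seed queries, which ask for a point of a given cluster inside a given set.

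Later work removed the margin at the price of global parameters, such as the treewidth or the order of the largest clique minor. These parameters can be polynomial in $n$ even in graphs of maximum degree three, which look nothing like the circle example. This leaves the original question open: *in which spaces is convexity by itself enough for exact recovery?*

### Our contributions.

We answer this question for every fixed number of clusters. A *convex clique* is a family of disjoint nonempty sets such that the union of every subfamily is convex. Let $\kappa$ be the largest number of sets in a convex clique. In the circle example, the singletons form a convex clique of order $n$.

Our main result (Theorem 4) is that every convexity space on $n$ points has at most
$$2^{\,\kappa^{O(1)}(\log n)^{O(k)}}$$
convex $k$-clusterings. Consequently $\kappa^{O(1)}(\log n)^{O(k)}$ seed queries recover any one of them. We assume no margin, no dimension bound and no separation axiom. The only property of convex sets that we use is closure under intersection. When $k$ grows, the query bound remains $n^{o(1)}$ as long as $\kappa$ and $k$ are $n^{o(1)}$.

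Conversely, every space has a convex subspace on which $\Omega(\kappa)$ queries are necessary. This gives a characterization (Corollary 14). For fixed $k$, a class of spaces closed under taking convex subspaces admits exact recovery with polylogarithmically many queries **if and only if** its convex cliques have polylogarithmic order.

Next we turn to graphs. For geodesic convexity in an unweighted graph, we show that $\kappa$ is the clique number. Hence, for fixed $k$, polylogarithmically many queries suffice in all graphs of bounded degree and all triangle-free graphs. In the model of Bressan et al. (2021), the geodesic margin can be dropped altogether (Corollary 10). Seed queries are unavoidable here: with $\gamma=0$, same-cluster queries alone cost $\Omega(n)$ even at maximum degree four (Theorem 15).

The proof is constructive (Theorem 12). Deciding whether a graph can be partitioned into $k$ convex sets is NP-complete for every fixed $k\ge2$ (Artigas et al., 2011). We list all such partitions in quasi-polynomial time whenever the clique number is polylogarithmic. For $k\ge3$ we know of no earlier quasi-polynomial algorithm, even for planar or triangle-free graphs.

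The generality has a cost. Our exponents are large, and the exponent of $\log n$ grows linearly with $k$. Where constant margins and bounded dimension are available, the algorithm of Bressan et al. (2021) is faster and asks fewer and weaker queries. We leave open whether $\mathrm{poly}(\kappa,k,\log n)$ queries and polynomial time are achievable.

## 2 Related work

Bressan et al. (2022) combine label and seed queries to learn Euclidean classes with a margin. They note that seed queries can simulate the Halving algorithm of Littlestone (1988). We use this simulation as our last step. The difficulty lies in bounding the number of hypotheses.

For two geodesically convex clusters, Thiessen and Gärtner (2021) bound the number of label queries in terms of the treewidth, the hull number and the logarithm of the diameter. They also relate the VC dimension to the Radon number, which is at most linear in the order $h$ of the largest clique minor (Duchet and Meyniel, 1983). Halving therefore makes $O(h\log n)$ mistakes (Thiessen and Gärtner, 2022). Sokolov et al. (2025) obtain $O(h^4\log n)$ self-directed mistakes in polynomial time, and give a multiclass variant for fixed $h$. Our parameter $\kappa$ never exceeds the Radon number or $h$. At maximum degree three, $\kappa\le4$, while $h$ can be of order $\sqrt n$.

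The closest earlier results bound two-cluster problems by the clique number $\omega$ in special cases. Chepoi (2024) shows that geodesic halfspaces of chordal graphs and Helly graphs have VC dimension at most $\omega$. For the more restrictive convexity defined by induced paths, Bressan et al. (2024) show that there are at most $2^\omega\mathrm{poly}(n)$ halfspaces; see also Bressan et al. (2025). There the boundary of a halfspace is a clique, which is false for geodesic convexity.

On the algorithmic side, convex bipartitions of planar graphs can be listed in polynomial time (Glantz and Meyerhenke, 2017). So can convex $k$-partitions of bipartite graphs for fixed $k$ (Grippo et al., 2016). Nair (2026) solves halfspace separation in polynomial time for weakly bridged graphs, pseudo-modular graphs and matroid basis graphs.

Our proof borrows several general ideas. The list systems of Section 4.1 are a variant of orientations of one-inclusion graphs (Haussler et al., 1994; Brukhim et al., 2022). The stabilization step in Appendix B resembles the container argument of Kleitman and Winston (1982). Section 4.3 uses hard distributions in the spirit of Impagliazzo (1995), and compression by boosting and minimax (Freund, 1995; Moran and Yehudayoff, 2016).

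## 3 Preliminaries and notation

A *convexity space* is a finite set $X$ with a family of subsets, called *convex*, that contains $\emptyset$ and $X$ and is closed under intersection. The hull $\mathrm{conv}(Y)$ is the smallest convex set containing $Y$. A convex set with its convex subsets is a *convex subspace*. We assume $n=|X|\ge2$ and $k\ge2$, and $\log$ is in base 2.

The main example is a connected graph with positive edge lengths, where a set is convex if it contains every shortest path between two of its points. This covers finite metric and semimetric spaces, viewed as weighted graphs.

**Definition 1 (convex clustering).** A *convex $k$-clustering* of a convex set $K$ is a map $f:K\to[k]$ whose clusters $f^{-1}(1),\dots,f^{-1}(k)$ are convex, possibly empty. We write $\mathcal F(K)$ for the set of these maps.

The algorithm knows the space, and learns about the target $f^*\in\mathcal F(X)$ through the queries of Bressan et al. (2021):

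- $\mathrm{SCQ}(x,y)$ tells whether $f^*(x)=f^*(y)$.
- $\mathrm{SEED}(S,c)$ gives an arbitrary $x\in S$ with $f^*(x)=c$, or NIL if there is none.

**Definition 2 (convex clique).** Pairwise disjoint nonempty sets $Y_1,\dots,Y_q$ form a *convex clique of order $q$* if $\bigcup_{p\in I}Y_p$ is convex for every $I\subseteq[q]$. The *convex clique number* $\kappa$ is the largest such $q$.

The dependence of our bounds on $n$ and $k$ is expressed by
$$\Lambda=\min_{L\in\{1,2,\dots\}}\; n^{1/L}\binom{L+k-1}{k-1}.$$
The binomial coefficient is at most $(L+1)^{k-1}$ and at most $k^L$. Taking $L=\lceil\log n\rceil$ and $L=\lceil\sqrt{\log n/\log k}\,\rceil$ gives
$$\Lambda\le 2(\log n+2)^{k-1}\qquad\text{and}\qquad \Lambda\le k\cdot4^{\sqrt{\log n\,\log k}}.\tag{1}$$
We write $\mathrm{poly}$ for any quantity bounded by $(\kappa\Lambda)^C$ with $C$ an absolute constant. Note that $k$, $\log n$ and the minimizing $L$ are all at most $\Lambda$.

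### 3.1 Necessity of sets in Definition 2

The parts of a convex clique cannot in general be taken to be points. Replace each edge of the complete graph $K_q$ by a path whose three edges have lengths $\frac15,1,\frac15$. The resulting graph has no triangle, so no three singletons form a convex clique. Yet the $q$ stars formed by the short edges are a convex clique. Indeed, two points are at distance at most $\frac95$, so a shortest path uses at most one long edge.

### 3.2 Relationship with other parameters

Choose one point from each part of a convex clique. Disjoint subsets of these points have disjoint hulls, so $\kappa$ is smaller than the Radon number. In a weighted graph the parts are connected and pairwise adjacent, so they form a clique minor. Without weights, they contain an actual clique.

**Lemma 3.** *In a connected unweighted graph, every convex clique $Y_1,\dots,Y_q$ has pairwise adjacent representatives $x_p\in Y_p$. Consequently $\kappa$ equals the clique number $\omega$.*

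The proof is in Appendix A.

**Paper organization.** Section 4 proves the main theorem. Section 5 applies it to graphs, to the model of Bressan et al. (2021), and to nearly convex clusterings. Section 6 gives the listing algorithm, and Section 7 gives the lower bounds.

## 4 Exact recovery of convex clusters

**Theorem 4.** *Every convexity space has at most $2^{(\kappa\Lambda)^{O(1)}}$ convex $k$-clusterings. The algorithm* RecoverConvex *deterministically returns the target clustering using $(\kappa\Lambda)^{O(1)}$* SEED *queries.*

By (1), the number of queries is $\kappa^{O(1)}(\log n)^{O(k)}$.

We count the possibilities for one cluster $A$ at a time. If a few points of $A$ have a large hull, then naming them settles a constant fraction of the space. Otherwise, we show that $A$ can be reconstructed from a short description and its intersection with a convex set of half the size. In both cases we recurse, and the recursion has depth $O(\log n)$. The absence of large convex cliques is used only in Lemma 5.

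Throughout this section we fix a cluster id $a\in[k]$ and write $A_f=f^{-1}(a)$.

### 4.1 Short lists

Let $B_1,\dots,B_r$ be arbitrary subsets of $X$, called *blocks*, and put
$$K_B=\mathrm{conv}\Big(\bigcup_{i}B_i\Big),\qquad H_j=\mathrm{conv}\Big(\bigcup_{i\ne j}B_i\Big).$$
Let $F\subseteq\mathcal F(K_B)$. A *list system of size $D$* for $F$ assigns to each $j\in[r]$ and each $S\subseteq H_j$ a list $\mathcal L_j(S)$ of at most $D$ subsets of $B_j$, in such a way that
$$\text{every } f\in F \text{ has an index } j \text{ with }\; A_f\cap B_j\in\mathcal L_j(A_f\cap H_j).\tag{2}$$
Thus, on at least one block, the cluster is determined up to $D$ choices by its intersection with the hull of the other blocks.

**Lemma 5.** *There are integers $r$ and $D$, depending only on $n,k,\kappa$, with $r\le\mathrm{poly}$ and $\log D\le\mathrm{poly}$, such that $\mathcal F(K_B)$ has a list system of size $D$ for every choice of blocks $B_1,\dots,B_r$.*

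The blocks may be much larger than $\log D$, and this is what makes the lemma useful. Its proof, in Appendix B, goes as follows. If there are no short lists, then the cluster can be changed on any block without changing it on the hull of the others. We pick $\kappa+1$ independent points, each affected by changes to the largest possible number $t$ of blocks. We arrange these blocks in $t$ groups, each containing one block per point. By convexity, every point in the hull of the chosen points is affected by some block from each group. By maximality, it is affected by exactly one. Sorting the hull according to the first group produces a convex clique of order $\kappa+1$.

With $r$ and $D$ from the lemma, set
$$\mu=\log(rD)+1,\qquad b=\lceil4r\mu\rceil,\qquad \theta=\frac1{4r},\qquad s=\lceil128\,\theta^{-2}\ln(16n)\rceil,$$
$$M=srb,\qquad \delta=\frac1{16M},\qquad s'=\lceil128\,\delta^{-2}\ln(16n)\rceil.$$
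All of $b,s,M,s'$ are at most $\mathrm{poly}$.

### 4.2 Predicting a cluster from a hull

A *subproblem* is a pair $(K,\psi)$, where $K$ is convex and $\psi$ is a partial map from $X$ to $[k]$. Let $\mathcal F(K,\psi)$ be the set of $f\in\mathcal F(K)$ that agree with $\psi$ wherever both are defined. The *free points* are $U=K\setminus\mathrm{dom}\,\psi$.

Fix a subproblem with $U\neq\emptyset$. For $Y\subseteq U$, define
$$\varphi(Y)=\frac{|\mathrm{conv}(Y)\cap U|}{|U|}.$$
For all blocks $B_1,\dots,B_r\subseteq U$ with $\varphi(\bigcup_j B_j)\le\frac12$, fix a list system of size $rD$ for $\mathcal F(K_B,\psi)$. It exists by Lemma 5; the spare factor $r$ is used in Section 6.

Only now do we fix $f\in\mathcal F(K,\psi)$. Write $A=A_f$, and let $y(x)=1$ for $x\in A$ and $y(x)=-1$ otherwise. The restriction of $f$ to any $K_B$ as above lies in $\mathcal F(K_B,\psi)$, so (2) applies to $A$.

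A *probe* is a triple $\sigma=(Z,j,i)$, where $Z$ is an $r\times b$ array of points of $U$ and $(j,i)$ is a position in the array. We identify an array with its set of entries when taking hulls. A probe defines a predictor $h_\sigma:U\to\{-1,0,1\}$.

> **Algorithm 1:** Predict$(\sigma,x)$, which computes $h_\sigma(x)$
> 1. Let $Z'$ be $Z$ with the entry $(j,i)$ replaced by $x$. Let $B_1,\dots,B_r$ be the rows of $Z'$.
> 2. If $\varphi(Z')>\frac12$, return $0$.
> 3. Keep the members of $\mathcal L_j(A\cap H_j)$ that agree with $A$ on the first $i-1$ entries of row $j$.
> 4. If none is left, return $0$. If at least half of them contain $x$, return $1$. Otherwise return $-1$.

The set $H_j$ is the hull of the rows other than $j$, so it lies in $\mathrm{conv}(Z)$ whatever $x$ is. Hence the whole function $h_\sigma$ is determined by $\sigma$ and $A\cap\mathrm{conv}(Z)$.

For a distribution $\pi$ on $U$, a *$\pi$-probe* has independent entries drawn from $\pi$ and an independent uniform position.

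**Lemma 6.** *Suppose a $\pi$-probe $\sigma=(Z,j,i)$ has $\varphi(Z)\le\frac12$ with probability at least $\frac12$. Then $\mathbb E[y(x)h_\sigma(x)]\ge\theta$, where $x\sim\pi$ is independent of $\sigma$.*

*Proof.* The array $Z'$ is distributed as $Z$ and is independent of $(j,i)$. The value $y(x)h_\sigma(x)$ depends only on $(Z',j,i)$, and it is zero if $\varphi(Z')>\frac12$.

Fix $Z'$ with $\varphi(Z')\le\frac12$, and fix $j$. As $i$ runs from $1$ to $b$, each wrong nonzero prediction eliminates at least half of the remaining list. So row $j$ has at most $\mu$ wrong nonzero predictions. By (2), for at least one $j$ the list contains $A\cap B_j$, and in that row no prediction is zero. The sum over all positions is therefore at least
$$(b-2\mu)-(r-1)\mu\ \ge\ b/2.$$
The average over positions is at least $1/(2r)$, and averaging over $Z'$ gives $\theta$. ∎

### 4.3 Hard distributions have small hulls

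To recover all of $A$ we will combine many probes, and we need their joint hull to be small. Say that $A$ is *thin* if $\varphi(Y)\le\frac18$ for all $Y\subseteq A\cap U$ with $|Y|\le M$. Thinness controls only points of $A$, whereas probes also contain points outside $A$. However, if points outside $A$ enlarge hulls more than points of $A$ do, then the size of a hull is itself a predictor.

A *test* is the constant function $1$, or a function $x\mapsto\varphi(Y\cup\{x\})$ with $Y\subseteq U$ and $|Y|<M$. A *signed test* is a test or its negative. A distribution $\pi$ on $U$ is *hard* if $|\mathbb E_\pi[yg]|\le\delta$ for every test $g$.

**Lemma 7.** *Suppose $A$ is thin. Let $Z$ consist of at most $M$ independent points, each drawn from some hard distribution. Then $\Pr[\varphi(Z)>\frac12]\le\frac12$.*

*Proof.* Let $\pi$ be hard and put $p=\pi(A)$. The constant test gives $|2p-1|\le\delta$. In particular $p>0$; let $\pi^+$ be $\pi$ conditioned on $A$. Every test $g$ takes values in $[0,1]$, so
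$$\mathbb E_\pi[g]=2p\,\mathbb E_{\pi^+}[g]-\mathbb E_\pi[yg]\ \le\ \mathbb E_{\pi^+}[g]+2\delta.$$
Once all points of $Z$ but one are fixed, $\varphi(Z)$ is a test of the remaining point. So we can replace the distributions by their conditioned versions one at a time, lowering $\mathbb E[\varphi(Z)]$ by at most $2\delta$ each time. At the end all points lie in $A$, and $\varphi(Z)\le\frac18$. Thus originally $\mathbb E[\varphi(Z)]\le\frac18+2\delta M=\frac14$. Markov's inequality finishes the proof. ∎

A *description* consists of at most $s$ probes $\sigma_1,\sigma_2,\dots$ and of signed tests $g_1,\dots,g_{s'}$, such that the set $Z^*$ of all entries of the probes has $\varphi(Z^*)\le\frac12$. There are at most $2^{\mathrm{poly}}$ descriptions.

**Lemma 8.** *If $A$ is thin, then there are a description and a number $\alpha\in[0,1]$ such that*
$$A\cap U=\Big\{x\in U:\ \frac{\alpha}{s}\sum_\ell h_{\sigma_\ell}(x)+(1-\alpha)\,\frac{\theta}{\delta s'}\sum_{\ell}g_\ell(x)>0\Big\}.\tag{3}$$

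*Proof.* Let $\mathcal G$ contain the following functions on $U$:

- for each hard $\pi$, the mean $G_\pi(x)=\mathbb E_\sigma[h_\sigma(x)]$ over a $\pi$-probe;
- for each signed test $g$, the function $(\theta/\delta)\,g$.

Every distribution $\pi$ has some $G\in\mathcal G$ with $\mathbb E_\pi[yG]\ge\theta$. If $\pi$ is hard, this follows from Lemmas 7 and 6. Otherwise it follows from the definition of hardness.

By compactness of the set of distributions, finitely many members of $\mathcal G$ suffice to achieve $\mathbb E_\pi[yG]>\theta/2$ for every $\pi$. The minimax theorem then gives a convex combination $G$ of them with $y(x)G(x)\ge\theta/2$ for all $x\in U$. Write
$$G=\alpha G'+(1-\alpha)(\theta/\delta)G'',$$
where $G'$ is a convex combination of functions $G_\pi$ and $G''$ is a convex combination of signed tests. If $\alpha=0$ we use no probes below, and if $\alpha=1$ we take $G''=1$.

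Draw $s$ independent probes, each by first choosing $\pi$ according to the weights in $G'$ and then drawing a $\pi$-probe. Draw $s'$ independent signed tests according to the weights in $G''$. Consider three bad events.

- The average of the $h_{\sigma_\ell}$ differs from $G'$ by more than $\theta/8$ somewhere on $U$. By Hoeffding's inequality this has probability at most $2n\,e^{-s\theta^2/128}\le\frac18$.
- The average of the $g_\ell$ differs from $G''$ by more than $\delta/8$ somewhere on $U$. This also has probability at most $\frac18$.
- $\varphi(Z^*)>\frac12$. Given the chosen distributions, the $M$ entries are independent, so by Lemma 7 this has probability at most $\frac12$.

Some outcome avoids all three events. It is a description, and the function in (3) is within $\theta/8$ of $G$. Hence that function has the sign of $y$ everywhere on $U$. ∎

### 4.4 Counting and recovering the clusterings

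*Proof of Theorem 4.* Let $N(u)$ be the largest number of distinct sets $A_f$ with $f\in\mathcal F(K,\psi)$, over all subproblems with at most $u$ free points. Then $N(0)=1$. Consider a subproblem with $u\ge1$ free points.

If $A_f$ is not thin, there is $Y\subseteq A_f\cap U$ with $|Y|\le M$ and $\varphi(Y)>\frac18$. By convexity $\mathrm{conv}(Y)\subseteq A_f$. So $f\in\mathcal F(K,\psi')$, where $\psi'$ extends $\psi$ by giving the label $a$ to $\mathrm{conv}(Y)\cap U$. This subproblem has fewer than $7u/8$ free points. Hence at most $(n+1)^MN(\lfloor7u/8\rfloor)$ of the sets $A_f$ are not thin.

If $A_f$ is thin, then it is given by $\psi$ outside $U$ and by (3) inside $U$. It is therefore determined by a description, the set $A_f\cap\mathrm{conv}(Z^*)$, and $\alpha$. The subproblem $(\mathrm{conv}(Z^*),\psi)$ has at most $u/2$ free points, so there are at most $N(\lfloor u/2\rfloor)$ choices for $A_f\cap\mathrm{conv}(Z^*)$. The function in (3) is affine in $\alpha$. As $\alpha$ grows, each point enters or leaves the set (3) at most once, so $\alpha$ accounts for at most $n+1$ different sets.

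Altogether $N(u)\le2^{\mathrm{poly}}N(\lfloor7u/8\rfloor)$. Iterating $O(\log n)$ times gives $N(n)\le2^{\mathrm{poly}}$. The same bound holds for each of the $k$ cluster ids, so $|\mathcal F(X)|\le2^{\mathrm{poly}}$.

Recovery now follows by Halving.

> **Algorithm 2:** RecoverConvex$(X)$
> 1. $V:=\mathcal F(X)$.
> 2. For each $x\in X$, let $g(x)$ be a most frequent value of $f(x)$ over $f\in V$.
> 3. For each $c\in[k]$, ask $\mathrm{SEED}(\{x:g(x)\ne c\},c)$.
> 4. If all answers are NIL, return $g$. Otherwise take a point $x$ returned for some $c$, keep in $V$ only the maps with $f(x)=c$, and go to step 2.

All answers are NIL exactly when $g=f^*$. In any other round $V$ loses at least half of its members, and it never loses $f^*$. So the algorithm makes at most $k(\log|\mathcal F(X)|+1)\le\mathrm{poly}$ queries. ∎

## 5 Extension to graphs and to nearly convex clusters

Theorem 4 applies directly to finite metric and semimetric spaces. For unweighted graphs we combine it with Lemma 3.

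**Corollary 9.** *A connected graph with $n$ vertices and clique number $\omega$ has at most $2^{\omega^{O(1)}(\log n)^{O(k)}}$ partitions into $k$ geodesically convex sets. Any one of them can be recovered with $\omega^{O(1)}(\log n)^{O(k)}$* SEED *queries.*

Next we return to the model of Bressan et al. (2021). Let $d$ be a semimetric on $X$, and let $G_X(\varepsilon)$ be the unweighted graph joining the pairs at distance at most $\varepsilon$. For $\beta\in(0,1]$, call a clustering *$(\beta,0)$-convex at radius $\varepsilon$* if:

1. every cluster is connected in $G_X(\varepsilon)$;
2. points of different clusters are at distance more than $\beta\varepsilon$;
3. every cluster contains all shortest paths of $G_X(\varepsilon)$ between its points.

This is their $(\beta,\gamma)$-convexity with $\gamma=0$, where their query bound becomes infinite. The graph $G_X(\varepsilon)$ may have huge cliques, but the metric margin makes them harmless.

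**Corollary 10.** *Given $\varepsilon$ and $\beta$, any $(\beta,0)$-convex $k$-clustering can be recovered with $(2/\beta)^{O(\mathrm{dens}(X))}(\log n)^{O(k)}$* SEED *queries.*

*Proof.* The graph $G_X(\varepsilon)$ has at most $k$ components, and we treat each separately. In a component, declare a set convex if it is geodesically convex and contains every point within distance $\beta\varepsilon$ of one of its points. This defines a convexity space in which the target clusters are convex.

By Lemma 3, a convex clique of order $q$ in this space has representatives at pairwise distance at most $\varepsilon$. Since the parts are convex and disjoint, these distances also exceed $\beta\varepsilon$. If $\beta=1$, then $q=1$. If $\beta<1$, a ball of radius $\varepsilon$ contains at most $(2/\beta)^{\mathrm{dens}(X)}$ points at pairwise distance more than $\beta\varepsilon$ (Bressan et al., 2021, Equation (2)). So $\kappa\le(2/\beta)^{\mathrm{dens}(X)}$, and Theorem 4 applies. ∎

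Convexity need not hold exactly.

**Corollary 11.** *Suppose the target $f^*:X\to[k]$ differs from some convex $k$-clustering on $e$ points. Then $f^*$ can be recovered exactly with $(\kappa\Lambda)^{O(1)}+O(ke)$* SEED *queries, without knowing $e$.*

*Proof.* We use weighted majority (Littlestone and Warmuth, 1994). Give each member of $\mathcal F(X)$ weight $1$. In Algorithm 2, let $g(x)$ be the true label of $x$ if it is already known, and a label of largest total weight otherwise. When a point $x$ with label $c$ is returned, halve the weight of each $f$ with $f(x)\ne c$.

Each such round multiplies the total weight by at most $\frac34$. The points used in different rounds are distinct, so some clustering keeps weight at least $2^{-e}$. Hence there are $O(e+\log|\mathcal F(X)|)$ rounds of $k$ queries each. ∎

## 6 Bounds on the running time

The costly step of RecoverConvex is computing $\mathcal F(X)$. We assume a procedure for computing hulls; for geodesic convexity it runs in polynomial time. We also assume that $\kappa$ is known. An upper bound can be used in its place, since the proofs need only the absence of a convex clique of order $\kappa+1$. In an unweighted graph, $\kappa=\omega$ can be found in time $n^{O(\omega)}$.

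**Theorem 12.** *All convex $k$-clusterings of a convexity space can be listed deterministically with $2^{(\kappa\Lambda)^{O(1)}}$ steps and hull computations. The same bound holds for* RecoverConvex. *In particular, for fixed $k$, all convex $k$-partitions of a connected graph with polylogarithmic clique number can be listed in quasi-polynomial time.*

The algorithm follows the recursion of Section 4.4. This is possible because Predict abstains whenever a hull is large. Every list system it needs therefore concerns a subproblem of at most half the size, which can be solved first. Appendix C gives the details.

## 7 Lower Bounds

We show that a polynomial dependence on $\kappa$ is necessary, and that same-cluster queries cannot replace seed queries. The two theorems are proved in Appendix D. The first adapts the complete-graph lower bound of Bressan et al. (2021).

**Theorem 13 (Dependence on $\kappa$).** *Every convexity space has a convex subspace on which any algorithm that recovers each convex $2$-clustering with probability at least $\frac23$ makes at least $(\kappa-2)/6$* SCQ *and* SEED *queries in the worst case.*

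**Corollary 14 (Characterization).** *Fix $k\ge2$, and consider a class of convexity spaces that is closed under taking convex subspaces. Convex $k$-clusterings in this class can be recovered with $(\log n)^{O(1)}$* SCQ *and* SEED *queries if and only if $\kappa\le(\log n)^{O(1)}$ throughout the class.*

*Proof.* Sufficiency is Theorem 4 with (1). For necessity, the subspace of Theorem 13 belongs to the class and has at most $n$ points. Its convex $2$-clusterings are also convex $k$-clusterings. ∎

In particular, the condition does not involve $k$: polylogarithmic recovery of two clusters in such a class implies polylogarithmic recovery of any fixed number of clusters.

**Theorem 15 (Necessity of seed queries).** *There are arbitrarily large connected graphs of maximum degree four on which recovering a convex $2$-clustering with probability $\frac23$ takes $\Omega(n)$* SCQ *queries, even if a point of each cluster is given.*

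Give these graphs the semimetric that is $1$ on edges and infinite on other pairs. Every ball then has at most five points, and the clusterings are $(\frac12,0)$-convex. So with same-cluster queries alone, the geodesic margin of Bressan et al. (2021) is needed even at constant density dimension.

## Appendix A. Supplementary material for Section 3

*Proof of Lemma 3.* We use induction on the number of parts. One part is trivial. Suppose $x_1\in Y_1,\dots,x_j\in Y_j$ are pairwise adjacent, where $1\le j<q$.

Every $z\in Y_{j+1}$ is equidistant from $x_1,\dots,x_j$. Otherwise some $x_l$ is one step closer to $z$ than some $x_i$. Then $x_l$ lies on a shortest path from $z$ to $x_i$, contradicting the convexity of $Y_i\cup Y_{j+1}$.

Choose $z\in Y_{j+1}$ minimizing this common distance. Let $x_i'$ be the vertex after $z$ on a shortest path from $z$ to $x_i$. By convexity $x_i'\in Y_i\cup Y_{j+1}$, and by minimality $x_i'\in Y_i$. For $i\neq l$, the distinct vertices $x_i'$ and $x_l'$ have the common neighbor $z$ outside the convex set $Y_i\cup Y_l$, so they are adjacent. Thus $x_1',\dots,x_j',z$ are pairwise adjacent.

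This shows $\kappa\le\omega$. Every subset of a clique is convex, so $\kappa\ge\omega$. ∎

## Appendix B. Supplementary material for Section 4

This appendix proves Lemma 5. By symmetry assume $a=1$. Let $L$ attain the minimum in the definition of $\Lambda$, and set
$$q=\kappa+1,\qquad \rho=\lceil n^{1/L}\rceil,\qquad \Pi=\binom{L+k-1}{k-1},\qquad \eta=\frac1{2q^2L},\qquad R=2nLk,$$
$$T=\Pi\Big\lceil1+\frac{\ln(nk^L)}{\eta}\Big\rceil,\qquad m=qLT+1,\qquad r=\rho m,\qquad D=2R^{qT}.$$
Then $r\le\mathrm{poly}$ and $\log D\le\mathrm{poly}$. Fix blocks $B_1,\dots,B_r$, and suppose that $\mathcal F(K_B)$ has no list system of size $D$. We construct a convex clique of order $q$, which is a contradiction.

### B.1 Small supports

The *support* of a point $w\in K_B$ is
$$\mathrm{supp}(w)=\{j\in[r]:w\notin H_j\}.$$
Points of $B_j$ have support contained in $\{j\}$. Since each $H_j$ is convex,
$$w\in\mathrm{conv}\{u_1,\dots,u_q\}\quad\Longrightarrow\quad\mathrm{supp}(w)\subseteq\bigcup_p\mathrm{supp}(u_p).\tag{4}$$

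Split $[r]$ into $m$ groups of size $\rho$, and form $W$ by picking one index from each group, uniformly and independently. A given set of more than $L$ indices lies in $W$ with probability at most $\rho^{-(L+1)}\le1/(2n)$. So we can fix $W$, with $|W|=m$, such that every point of
$$K_W=\{w\in K_B:\mathrm{supp}(w)\subseteq W\}$$
has support of size at most $L$.

### B.2 Width and cleaning

For $F\subseteq\mathcal F(K_B)$, let the *width* $\mathrm{wd}(F)$ be the least size of a list system for $F$ whose lists are empty for all $j\notin W$. By assumption $\mathrm{wd}(\mathcal F(K_B))>D$. Width has three properties.

- It is monotone, and it vanishes only on the empty family.
- It is subadditive, because the lists for two families can be merged.
- If $\mathrm{wd}(F)\ge2$, then for every $j\in W$ there are $f,f'\in F$ with $A_f\cap H_j=A_{f'}\cap H_j$ and $A_f\cap B_j\ne A_{f'}\cap B_j$. Otherwise lists of size one for this $j$ alone would satisfy (2).

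For $w\in K_W$, $j\in\mathrm{supp}(w)$ and $c\in\{2,\dots,k\}$, define
$$F[w,j,c]=\big\{f'\in F:\ f'(w)=c,\text{ and some }f\in F\text{ has }f(w)=1\text{ and }A_f\cap H_j=A_{f'}\cap H_j\big\}.$$
These are the clusterings reached by moving $w$ from cluster $1$ to cluster $c$ while cluster $1$ stays the same on $H_j$. The set $F[w,j,c]$ is monotone in $F$. There are at most $nLk=R/2$ triples $(w,j,c)$.

We *clean* a nonempty family $F$ as follows. Start with $E=F$. While some $E[w,j,c]$ is nonempty and has width less than $\mathrm{wd}(F)/R$, remove the first such set from $E$, in a fixed order of the triples. Call the result $F^\circ$.

Once $E[w,j,c]$ has been removed, it remains empty by monotonicity. So there are at most $R/2$ removals, and subadditivity gives
$$\mathrm{wd}(F^\circ)\ge\frac{\mathrm{wd}(F)}2,\qquad\text{and each }F^\circ[w,j,c]\text{ is empty or has width at least }\frac{\mathrm{wd}(F)}R.\tag{5}$$

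### B.3 A stable state

An *item* is a pair $(w,\lambda)$, where $w\in K_W$ and $\lambda$ maps a nonempty subset of $\mathrm{supp}(w)$ to $\{2,\dots,k\}$. Its *rank* is $|\mathrm{dom}\,\lambda|\le L$. Its *profile* is the vector $(|\lambda^{-1}(c)|)_{c=2}^k$. There are at most $nk^L$ items and at most $\Pi$ profiles.

A *state* is a pair $(F,P)$ with $F\subseteq\mathcal F(K_B)$ and $P\subseteq W$. The item $(w,\lambda)$ is *live* in $(F,P)$ if
$$\mathrm{supp}(w)\cap P=\emptyset\qquad\text{and}\qquad F[w,j,\lambda(j)]\ne\emptyset\ \text{ for all }j\in\mathrm{dom}\,\lambda.$$
A state $(F',P')$ is a *successor* of $(F,P)$ if
$$F'\subseteq F,\qquad P'\supseteq P,\qquad \mathrm{wd}(F')\ge\mathrm{wd}(F)/R^q,\qquad |P'|\le|P|+qL.$$
An item that is live in a successor is also live in $(F,P)$.

**Claim 1.** *There are a state $(F,P)$, an integer $t\ge1$, and a nonempty set $\mathcal I$ of live items of rank $t$ with a common profile, such that:*

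1. *no item of rank greater than $t$ is live in $(F,P)$;*
2. *in every successor of $(F,P)$, at least a $(1-\eta)$ fraction of $\mathcal I$ is live.*

*Proof.* Start from $(\mathcal F(K_B),\emptyset)$. Any state $(F,P)$ reached by passing to a successor at most $T$ times has $\mathrm{wd}(F)\ge2$ and $|P|<m$. Such a state has a live item. To see this, take $j\in W\setminus P$. The third property of width gives $f,f'\in F$ and $x\in B_j$ with $A_f\cap H_j=A_{f'}\cap H_j$ and $f(x)=1\ne f'(x)$. Then $\mathrm{supp}(x)=\{j\}$, and the item $(x,\,j\mapsto f'(x))$ is live.

In the current state, choose a live item of largest rank, and let $\mathcal I$ be the set of all live items with its profile. Property 1 holds. If property 2 fails, move to a successor that violates it, and repeat.

A move multiplies the number of live items with the chosen profile by less than $1-\eta$, and no item becomes live again. So each profile causes at most $1+\ln(nk^L)/\eta$ moves. The process therefore stops after at most $T$ moves, and both properties then hold. ∎

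### B.4 Moving $q$ points one at a time

Fix $(F,P)$, $t$ and $\mathcal I$ as in Claim 1. Because the items of $\mathcal I$ have a common profile, there are labels $c_1,\dots,c_t\ne1$ with the following property: the domain of each item can be ordered so that its $i$-th index is mapped to $c_i$. Fix such an order for every item.

**Claim 2.** *There are items $(u_1,\lambda_1),\dots,(u_q,\lambda_q)\in\mathcal I$ whose points have pairwise disjoint supports, and for which the following holds. Write $j_{p,i}$ for the $i$-th index of the $p$-th item. Let $i\in[t]$, and let $p_1,\dots,p_q$ be a cyclic shift of $1,\dots,q$. Then there is a chain $f_0,\dots,f_q\in F$ such that:*

- *$f_0(u_p)=1$ and $f_q(u_p)=c_i$ for all $p\in[q]$;*
- *for each $\ell\in[q]$, the sets $A_{f_{\ell-1}}$ and $A_{f_\ell}$ agree on $H_{j_{p_\ell,i}}$.*

*Proof.* Draw the $q$ items independently and uniformly from $\mathcal I$. For each $i$ and each cyclic shift, perform the following *run*. Abbreviate $v_\ell=u_{p_\ell}$ and $j_\ell=j_{p_\ell,i}$. Start with $E_0=F$ and $P_0=P$. At step $\ell=1,\dots,q$, the run fails if the $p_\ell$-th item is not live in $(E_{\ell-1}^\circ,P_{\ell-1})$. Otherwise put
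$$E_\ell=E_{\ell-1}^\circ[v_\ell,j_\ell,c_i],\qquad P_\ell=P_{\ell-1}\cup\mathrm{supp}(v_\ell).$$

If step $\ell$ succeeds, then $E_\ell$ is nonempty, and (5) gives $\mathrm{wd}(E_\ell)\ge\mathrm{wd}(E_{\ell-1})/R$. So whenever the run reaches step $\ell$,
$$\mathrm{wd}(E_{\ell-1}^\circ)\ \ge\ \frac{\mathrm{wd}(F)}{2R^{\ell-1}}\ \ge\ \frac{\mathrm{wd}(F)}{R^q},\qquad |P_{\ell-1}|\le|P|+qL.$$
Thus $(E_{\ell-1}^\circ,P_{\ell-1})$ is a successor of $(F,P)$. It depends only on the items $p_1,\dots,p_{\ell-1}$, which are independent of the item $p_\ell$. By Claim 1, the run fails at step $\ell$ with probability at most $\eta$.

There are $tq$ runs of $q$ steps each, and $tq^2\eta\le\frac12$. So we can fix items for which no run fails. The definition of $P_\ell$ then makes their supports pairwise disjoint.

We extract the chain from a run by going backwards. Take any $f_q\in E_q$. Given $f_\ell\in E_\ell$ with $\ell\ge1$, the definition of $E_\ell$ provides $f_{\ell-1}\in E_{\ell-1}^\circ\subseteq E_{\ell-1}$ with
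$$f_{\ell-1}(v_\ell)=1\qquad\text{and}\qquad A_{f_{\ell-1}}\cap H_{j_\ell}=A_{f_\ell}\cap H_{j_\ell}.$$
Since $f_q\in E_q\subseteq E_\ell$, we have $f_q(v_\ell)=c_i$ for every $\ell$. For $\ell'<\ell$, disjointness of the supports gives $v_\ell\in H_{j_{\ell'}}$. So the first $\ell-1$ steps of the chain do not change whether $v_\ell$ lies in cluster $1$. As $f_{\ell-1}(v_\ell)=1$, we get $f_0(v_\ell)=1$. ∎

### B.5 Proof of Lemma 5

Let $Y=\mathrm{conv}\{u_1,\dots,u_q\}$. By (4), every $w\in Y$ lies in $K_W$ and has support disjoint from $P$. Say that an index $j$ *moves* $w$ if $j\in\mathrm{supp}(w)$ and $F[w,j,c]\ne\emptyset$ for some $c$.

At most $t$ indices move any $w\in Y$. Otherwise these indices, each with a suitable label, would form a live item of rank greater than $t$.

Now fix $i\in[t]$ and a chain from Claim 2. The clusters of $f_0$ and $f_q$ are convex, so $f_0=1$ and $f_q=c_i\neq1$ on all of $Y$. Hence each $w\in Y$ has a step $\ell$ with $f_{\ell-1}(w)=1\ne f_\ell(w)$. That step does not change cluster $1$ on $H_{j_{p_\ell,i}}$. Therefore $j_{p_\ell,i}\in\mathrm{supp}(w)$, and $j_{p_\ell,i}$ moves $w$.

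So each of the $t$ disjoint sets $\{j_{1,i},\dots,j_{q,i}\}$ contains an index that moves $w$. By the upper bound, each contains exactly one. In particular, the sets
$$Y_p=\{w\in Y:\ j_{p,1}\text{ moves }w\},\qquad p\in[q],$$
partition $Y$. They are nonempty, because $u_p\in Y_p$.

Fix $p$, and take the chain for $i=1$ and the cyclic shift that starts at $p$. Let $w\in Y$.

- If $f_1(w)\ne1$, then $w$ leaves cluster $1$ at the first step. So $j_{p,1}$ moves $w$, and $w\in Y_p$.
- If $f_1(w)=1$, then $w$ leaves cluster $1$ at a later step. So $j_{p',1}$ moves $w$ for some $p'\ne p$, and $w\notin Y_p$.

Thus $Y\setminus Y_p=Y\cap A_{f_1}$, which is convex. Every union of parts is the intersection of $Y$ with sets of this form, and so it is convex. Hence $Y_1,\dots,Y_q$ is a convex clique of order $\kappa+1$, a contradiction. ∎

## Appendix C. Supplementary material for Section 6

### C.1 Computing list systems

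Suppose $F\subseteq\mathcal F(K_B)$ is given explicitly. Introduce a variable $z(j,S,S')\ge0$ for each triple of the form $(j,A_f\cap H_j,A_f\cap B_j)$ with $f\in F$, and impose
$$\sum_{S'}z(j,S,S')\le D\ \ \text{for all }j,S,\qquad\quad \sum_j z(j,A_f\cap H_j,A_f\cap B_j)\ge1\ \ \text{for all }f\in F.$$
This linear program is feasible by Lemma 5. It can be solved in time polynomial in $|F|$, $n$, $r$ and $\log D$. Put $S'$ in $\mathcal L_j(S)$ whenever $z(j,S,S')\ge1/r$. These lists satisfy (2) and have size at most $rD$, as Section 4.2 requires.

### C.2 Proof of Theorem 12

> **Algorithm 3:** ListClusterings$(K,\psi)$
> 1. If $U=\emptyset$, return $\{\psi|_K\}$ if this map is a convex clustering, and $\emptyset$ otherwise.
> 2. For each $Z\subseteq U$ with $|Z|\le M$ and $\varphi(Z)\le\frac12$, compute $F_Z:=$ ListClusterings$(\mathrm{conv}(Z),\psi)$.
> 3. For each $a\in[k]$, build a family $\mathcal A_a$ of candidates for cluster $a$.
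>    - (a) For each $Y\subseteq U$ with $|Y|\le M$ and $\varphi(Y)>\frac18$, extend $\psi$ to $\psi'$ by labeling $\mathrm{conv}(Y)\cap U$ with $a$. Add cluster $a$ of each output of ListClusterings$(K,\psi')$.
>    - (b) For each $r\times b$ array $Z$ over $U$ with $\varphi(Z)\le\frac12$, compute a list system for $F_Z$, with the rows as blocks.
>    - (c) For each description and each $f\in F_{Z^*}$, evaluate the probes using $f^{-1}(a)$ in place of $A\cap\mathrm{conv}(Z^*)$. Add each of the at most $n+1$ sets (3), joined with $K\cap\psi^{-1}(a)$.
> 4. Return the tuples in $\mathcal A_1\times\dots\times\mathcal A_k$ that form a convex clustering of $K$ agreeing with $\psi$.

We show by induction on $|U|$ that the output is exactly $\mathcal F(K,\psi)$. Step 4 returns only members of this set. Conversely, let $f\in\mathcal F(K,\psi)$ and $a\in[k]$. If $f^{-1}(a)$ is not thin, it is added in step 3(a). If it is thin, it is added in step 3(c), by Lemma 8 applied with the list systems of step 3(b). So $f$ is returned.

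A call makes at most $(k+1)(n+1)^M$ recursive calls, each with at most $\frac78|U|$ free points. The recursion has depth $O(\log n)$, so there are $2^{\mathrm{poly}}$ calls in total. By Theorem 4, each returns at most $2^{\mathrm{poly}}$ clusterings. Hence the number and the size of the linear programs are at most $2^{\mathrm{poly}}$, and so is $|\mathcal A_1\times\dots\times\mathcal A_k|$. The sets (3) are found by evaluating at $\alpha=0$, at $\alpha=1$, at the at most $n$ rational breakpoints, and between consecutive ones. A set is tested for convexity with one hull computation.

Calling the algorithm on $X$ and the empty partial map therefore costs $2^{\mathrm{poly}}$. Algorithm 2 takes time polynomial in $n$, $k$ and $|\mathcal F(X)|$. The statement for graphs follows from Lemma 3 and (1). ∎

## Appendix D. Supplementary material for Section 7

### D.1 Proof of Theorem 13

Assume $\kappa>2$, and let the subspace be the union of a convex clique $Y_1,\dots,Y_\kappa$. Give $Y_1$ the label $1$ and $Y_2$ the label $2$. Label every other part by an independent fair coin. Each outcome is a convex $2$-clustering.

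The oracle reveals coins only when it needs them. An SCQ query reveals at most two. For $\mathrm{SEED}(S,c)$, the oracle inspects in order the parts that meet $S$, and stops at the first one labeled $c$. It returns the first point of $S$ in that part, or NIL if there is no such part. In expectation this reveals at most two new coins.

By Markov's inequality, $Q$ queries reveal all $\kappa-2$ coins with probability at most $2Q/(\kappa-2)$. If some coin is still hidden, the output is correct with probability at most $\frac12$. So the success probability is at most $\frac12+Q/(\kappa-2)$. It reaches $\frac23$ only if $Q\ge(\kappa-2)/6$. ∎

### D.2 Proof of Theorem 15

Take two copies of the complete binary tree of depth $h$, with roots $u$ and $v$ and corresponding leaves $u_1,\dots,u_m$ and $v_1,\dots,v_m$. Add the edge $uv$. In the second tree only, join every pair of siblings. Finally, for each $j$ add a vertex $x_j$ adjacent to $u_j$ and $v_j$. The graph has $n=5m-2$ vertices and maximum degree at most four.

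For $i\in[m]$, let $C_1$ consist of the first tree and $x_i$, and let $C_2$ be the rest. The edges between the clusters are $uv$, $x_iv_i$, and $u_jx_j$ for $j\ne i$. Let $\Delta_{jl}$ be the distance between distinct leaves $u_j$ and $u_l$ in the first tree. With the sibling edges, the distance between $v_j$ and $v_l$ in the second copy is $\Delta_{jl}-1$. For each pair of cut edges, the distances between their endpoints inside each cluster are as follows.

| Cut edges | Inside $C_1$ | Inside $C_2$ |
|---|---|---|
| $uv$ and $u_jx_j$ | $h$ | $h+1$ |
| $uv$ and $x_iv_i$ | $h+1$ | $h$ |
| $u_jx_j$ and $u_lx_l$ | $\Delta_{jl}$ | $\Delta_{jl}+1$ |
| $x_iv_i$ and $u_jx_j$ | $\Delta_{ij}+1$ | $\Delta_{ij}$ |

The two distances always differ by one. A path that leaves a cluster and then returns to it pays for two cut edges and saves at most one edge, so it is not a shortest path. Hence both clusters are convex.

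Choose $i$ uniformly, and give the algorithm $u\in C_1$ and $v\in C_2$. Fix the algorithm's randomness, and run it for at most $Q$ queries against the labeling that puts every $x_j$ with $v$. This run involves at most $2Q$ of the vertices $x_j$. If $x_i$ is not among them, the run on the true target is identical, and its output is correct for at most one such $i$. The success probability is therefore at most $(2Q+1)/m$, which forces $Q=\Omega(n)$. ∎
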